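# Tensor Recovery and Robust PCA with the Nuclear Norm of Any Matricization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most tractable tensor nuclear norms are the matrix nuclear norm of a linear image of the tensor. The Tensor Nuclear Norm (TNN) induced by the t-product is a leading example. We prove sharp limits for all such norms at once, with no restriction on the linear map or on the size of the matrix. Each of them needs $\Omega(rn^2)$ random measurements to recover $n\times n\times n$ tensors of CP or Tucker rank $r\le n$, so TNN is optimal up to a constant. None of them solves Tensor Robust Principal Component Analysis (TRPCA) at a constant corruption rate beyond CP rank $O(n)$, which TNN reaches up to logarithms. We also show that the orientation dependence of TNN is unavoidable, and we find the exact trade-off between the three orientations. Finally, we allow auxiliary variables and all unitarily invariant norms. In this larger class, one explicit norm is optimal up to logarithms on every tensor expressed in random bases.

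## 1 Introduction

Principal Component Analysis (PCA) became robust to gross errors through one convex function, the matrix nuclear norm [1]. The same function recovers an $a\times b$ matrix of rank $r$ from $O(r(a+b))$ Gaussian measurements [2], which is the order of its number of parameters.

For tensors, the direct analogue is NP-hard to compute [3], and the usual remedy is to return to matrices. The Sum of Nuclear Norms (SNN) [4] adds the nuclear norms of the mode unfoldings. The square norm [5] uses one balanced unfolding. Lu, Feng, Chen, Liu, Lin and Yan [6] derived TNN from the t-product [7] and proved an exact recovery guarantee for TRPCA. They observed that TNN is the nuclear norm of a new matricization, the block circulant matrix. They also noted that it depends on the orientation of the tensor, and they proposed other linear transforms as future work.

Many norms of this kind now exist, built from invertible transforms [8], framelets [9], tensor trains [10] or gradients [11]. All of them have the form
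$$f(\mathcal X)=\|\Phi(\mathcal X)\|_*,\qquad \Phi\text{ linear}.\tag{1}$$
An $n\times n\times n$ tensor of CP rank $r$ has about $3rn$ parameters. Yet SNN, the square norm and TNN are only guaranteed to recover it from $O(rn^2)$ measurements [5], [12]. Efficient algorithms can do better: sum-of-squares programs complete incoherent orthogonal tensors from $rn^{3/2}\operatorname{polylog}n$ entries [13], [14].

The known lower bounds leave open whether a better $\Phi$ exists. Mu et al. [5] and Oymak et al. [15] showed that adding given norms, as SNN does, gains little over the best summand. Their bounds depend on the Lipschitz constants of the summands and are not uniform in $\Phi$. Efremenko et al. [16] proved a barrier for all $\Phi$, but it concerns certifying tensor rank by the rank of $\Phi(\mathcal X)$. It does not control singular values or recovery.

This leads to the question studied here: can any matricization do better than TNN, or do as well without preferring an orientation? We answer both parts in the negative. Our contributions are the following.

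1. We give a lower bound for exact recovery that holds for every norm (1), every tensor in random bases, and all the usual random sampling schemes. It shows that TNN is optimal for CP and Tucker rank in order three, and that the square norm is optimal in every order.
2. We determine the trade-off between orientations. TNN needs $n^2$, $n^2$ and $n^3$ measurements for the three kinds of tensors with a rank-one unfolding. Any norm (1) that matches the first two counts needs $n^{3-o(1)}$ for the third. The best common count is of order $n^{5/2}$.
3. We show that TRPCA with any norm (1) and any weight $\lambda$ fails beyond CP rank $O(n/\rho)$ at corruption rate $\rho$.
4. We extend the first result to approximate recovery, auxiliary variables and all unitarily invariant norms. A scaled latent nuclear norm matches this bound on every tensor, up to logarithms.

Section 2 fixes notation. Section 3 states the two inequalities behind our results, and Section 4 gives the recovery theorems. Section 5 applies them to standard low-rank models, and Section 6 concludes. The proofs are in the Appendix.

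## 2 Notations and Preliminaries

### 2.1 Notations

Tensors lie in $\mathbb R^{n_1\times\cdots\times n_d}$, where $d\ge2$ is fixed and $N=\prod_kn_k$. We identify them with vectors when convenient. For matrices, $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ are the spectral, nuclear and Frobenius norms. The stable rank is $\operatorname{sr}(X)=\|X\|_F^2/\|X\|^2$.

For $S\subseteq\{1,\dots,d\}$, the unfolding $X_S$ has the modes in $S$ as rows and the other modes as columns. We write $a_S\le b_S$ for its two side lengths, so $a_Sb_S=N$. The trivial unfoldings, with $a_S=1$, are included.

For a tuple $V=(V_1,\dots,V_d)$ of matrices, $V\cdot\mathcal X$ multiplies mode $k$ by $V_k$. The tuple $U$ consists of independent Haar orthogonal matrices. The tuple $\Gamma$ consists of independent square standard Gaussian matrices. We call $U\cdot\mathcal L_0$ the tensor $\mathcal L_0$ *in random bases*. It has the same CP and Tucker ranks as $\mathcal L_0$.

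Throughout, $\eta\in(0,1)$ is arbitrary. The positive constants $c,C,n_0$ depend only on $d$ and $\eta$, and on the exponents $s_k$ where these occur. They never depend on $\Phi$.

### 2.2 Matricization Nuclear Norms

**Definition 2.1.** A *matricization nuclear norm* (MNN) is a function (1), where $\Phi(\mathcal X)=\sum_i\mathcal X_iA_i$ is a nonzero linear map into real matrices of any size.

We allow $\Phi$ to have a kernel. Block diagonal matrices show that positive combinations of MNNs are MNNs. Complex matricizations are covered by their real representations. Thus TNN, which equals $\|\mathtt{bcirc}(\mathcal X)\|_*/n_3$, is an MNN. So are its versions under any fixed linear transform, SNN, and all sums of these with $\ell_1$, group or total variation penalties.

**Definition 2.2.** A *spectral regularizer of size* $M\ge3$ is a function
$$f(\mathcal X)=\min_w\ \sum_{j=1}^J\|\Phi_j(\mathcal X)+\Psi_j(w)\|_{(j)}.$$
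Here $w$ is an auxiliary vector, the maps $\Phi_j,\Psi_j$ are linear, and each $\|\cdot\|_{(j)}$ is a unitarily invariant norm. The $J$ matrices have at most $M$ rows and columns in total.

### 2.3 Measurements

Given a linear measurement map $\Theta$, we try to recover $\mathcal L$ by
$$\min_{\mathcal X}\ f(\mathcal X),\quad\text{s.t. }\Theta\mathcal X=\Theta\mathcal L.\tag{2}$$

**Definition 2.3.** A random map $\Theta$, independent of $\mathcal L$, is a *balanced sample of size* $m$ if the orthogonal projector $\Pi$ onto its row space satisfies $\mathbb E\,\Pi\preceq(m/N)I$.

Examples are $m$ Gaussian measurements, $m$ uniformly random entries, uniformly random tubes with $m$ entries in total, and $m$ random rows of an orthogonal transform.

We use two known upper bounds for Gaussian measurements. Both hold with high probability.

- **(U1)** The descent cone of the nuclear norm at an $a\times b$ matrix of rank $r$ has squared Gaussian width at most $3r(a+b-r)$. Hence $O(r(a+b))$ measurements suffice [2]. This also applies to (1) when $\Phi$ is an isometry and $\Phi(\mathcal L)$ has rank $r$, because $\Phi$ embeds one descent cone in the other.
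- **(U2)** TNN recovers a tensor of tubal rank $r$ from $O(r(n_1+n_2)n_3)$ measurements [12].

The tubal rank is the largest rank of a frontal slice in the Fourier domain. In all bases it is at most $\min(\operatorname{rank}L_{\{1\}},\operatorname{rank}L_{\{2\}})$.

## 3 Comparison of Tensor Nuclear Norms

We compare every MNN with one reference norm. It is the scaled latent nuclear norm of [17], [18], taken over all unfoldings.

**Definition 3.1.** Let
$$\|\mathcal X\|_{\rm lat}=\min\Big\{\sum_S\sqrt{b_S}\,\|X^{S}_S\|_*\ :\ \sum_S\mathcal X^S=\mathcal X\Big\}.$$
Its dual norm is $\|\mathcal Y\|^\circ_{\rm lat}=\max_S\|Y_S\|/\sqrt{b_S}$. For $\mathcal L\neq0$ and $0\le\epsilon<1$, let
$$m_\epsilon(\mathcal L)=\min\big\{\|\mathcal X\|_{\rm lat}^2/\|\mathcal L\|_F^2\ :\ \|\mathcal X-\mathcal L\|_F\le\epsilon\|\mathcal L\|_F\big\}.$$

Pairing $\mathcal X$ with $\mathcal L$ gives the first inequality below. Using a single unfolding gives the second.
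$$(1-\epsilon)^2\min_S\,b_S\operatorname{sr}(L_S)\ \le\ m_\epsilon(\mathcal L)\ \le\ \min_S\,b_S\operatorname{rank}(L_S).\tag{3}$$

We also need a measure of the scale of $\Phi$. Call a family $B=(B_i)$ of matrices a *contraction* if $\|\sum_iB_iB_i^\top\|\le1$ and $\|\sum_iB_i^\top B_i\|\le1$. Put
$$\|\Phi\|_\sharp=\max\Big\{\sum_i\langle A_i,B_i\rangle\ :\ B\text{ is a contraction}\Big\}.$$
This is the norm in the noncommutative Khintchine inequality of Lust-Piquard and Pisier [19].

**Theorem 3.1.** Let $f$ be an MNN.

(a) If a random tensor $\mathcal X$ satisfies $\mathbb E\,\mathcal X\mathcal X^\top\preceq\sigma^2I_N$, then $\mathbb Ef(\mathcal X)\le\sigma\|\Phi\|_\sharp$.

(b) For every tensor $\mathcal L_0$,
$$\mathbb Ef(\Gamma\cdot\mathcal L_0)\ge\frac{\|\Phi\|_\sharp\|\mathcal L_0\|_{\rm lat}}{10^d\sqrt N},\qquad \mathbb Ef(U\cdot\mathcal L_0)\ge\frac{\|\Phi\|_\sharp\|\mathcal L_0\|_{\rm lat}}{20^dN}.$$

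A regularizer is useful when it is much smaller on the signal than on noise of the same energy. Theorem 3.1 limits this ratio. For rank-one tensors with all sides equal to $n$, the limit is $Cn^{\lfloor d/2\rfloor/2}$. This is a metric counterpart of the rank barrier $2^dn^{\lfloor d/2\rfloor}$ of [16].

The second inequality concerns $n\times n\times n$ tensors. For $k=1,2,3$, let $\mathcal X^{[k]}$ be the outer product of a standard Gaussian vector in mode $k$ with an independent standard Gaussian matrix in the other two modes. Its mode-$k$ unfolding has rank one.

**Theorem 3.2.** Let $s_1,s_2,s_3\in[0,1)$ satisfy $s_k+s_l\le1$ for all $k\ne l$. For every MNN there is a $k$ such that
$$\mathbb Ef(\mathcal X^{[k]})\ge c\,n^{-(1-s_k)/2}\|\Phi\|_\sharp.$$

Informally, a matrix has only two sides. Two of the three modes must share a side, and they compete for it.

## 4 Limits of Recovery

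### 4.1 Exact Recovery

**Theorem 4.1.** Let all $n_k\ge n_0$, let $\mathcal L_0\ne0$ be any tensor, and let $f$ be any MNN. Put $\mathcal L=U\cdot\mathcal L_0$, and let $\Theta$ be a balanced sample of size
$$m\le c\,m_0(\mathcal L_0).$$
Then, with probability at least $1-\eta$, the tensor $\mathcal L$ is not a minimizer of (2).

The norm may depend on $\mathcal L_0$ and $m$, but not on the random bases or the sample. Some such restriction is necessary, since a norm can be tailored to a single known tensor.

Suppose that the nonzero singular values of each unfolding of $\mathcal L_0$ lie within a factor $\kappa$ of each other. Then (3) and (U1) show that the best single unfolding succeeds with $O(\kappa^2m_0)$ Gaussian measurements. For $n\times n\times n$ tensors, (U2) gives the same for TNN in its best orientation. So on every such tensor, no MNN improves on these norms by more than a factor $C\kappa^2$.

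### 4.2 Dependence on Orientation

**Theorem 4.2.** (a) Let $s_1,s_2,s_3$ be as in Theorem 3.2. For every MNN there is a $k$ with the following property. For any balanced sample of size $m\le c\,n^{2+s_k}$, with probability at least $1-\eta$, the tensor $\mathcal L=\mathcal X^{[k]}$ is not a minimizer of (2).

(b) For each $s\in[0,1]$, there is an MNN that recovers $\mathcal X^{[1]},\mathcal X^{[2]},\mathcal X^{[3]}$ with high probability from $O(n^2)$, $O(n^{2+s})$ and $O(n^{3-s})$ Gaussian measurements, respectively.

Hence a triple of exponents in $[2,3]^3$ is achievable by MNNs **if and only if two of the exponents sum to at least 5**. TNN has the triple $(2,2,3)$, which lies on the boundary of this region. The best common exponent is $5/2$, although each $\mathcal X^{[k]}$ has only about $n^2$ parameters. This obstruction is separate from Theorem 4.1, because $m_0(\mathcal X^{[k]})\le n^2$.

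### 4.3 Tensor Robust PCA

Let all sides equal $n$, and consider the TRPCA program of [6] with an arbitrary MNN:
$$\min_{\mathcal L',\mathcal E'}\ f(\mathcal L')+\lambda\|\mathcal E'\|_1,\quad\text{s.t. }\mathcal L'+\mathcal E'=\mathcal L+\mathcal E.\tag{4}$$
Here $\mathcal L$ is a sum of $r$ independent outer products of $d$ independent standard Gaussian vectors. The entries of $\operatorname{sgn}(\mathcal E)$ are independent of each other and of $\mathcal L$. They equal $0$ with probability $1-\rho$ and $\pm1$ with probability $\rho/2$ each. The magnitudes are arbitrary.

**Theorem 4.3.** (a) Suppose that $\rho r\ge Cn^{\lfloor d/2\rfloor}$ and $\rho N\ge C$. For every MNN, with probability at least $1-\eta$, there is no $\lambda>0$ for which $(\mathcal L,\mathcal E)$ minimizes (4).

(b) Suppose that $d=3$, $\rho\le c$ and $r\le cn/\log^5n$. With TNN and $\lambda=1/n$, the pair $(\mathcal L,\mathcal E)$ is the unique minimizer with probability $1-o(1)$.

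Part (b) follows from the guarantee in [6]. Part (a) shows that, on this model, no other matricization can improve that guarantee by more than logarithmic factors.

### 4.4 General Spectral Regularizers

**Theorem 4.4.** Let $\|\mathcal L_0\|_F=1$, $\mathcal L=U\cdot\mathcal L_0$ and $0\le\epsilon\le1/2$. Let $\Theta$ consist of $m$ Gaussian measurements, where $1\le m\le N$.

(a) Let $f$ be any spectral regularizer of size $M$, and suppose that
$$m\le c\,m_\epsilon(\mathcal L_0)/(\log M)^{d+3}.$$
With probability at least $1-\eta$, some minimizer $\hat{\mathcal L}$ of (2) has $\|\hat{\mathcal L}-\mathcal L\|_F>\epsilon$.

(b) Let $f=\|\cdot\|_{\rm lat}$. With probability at least $1-Ce^{-cm}$, every minimizer satisfies
$$\|\hat{\mathcal L}-\mathcal L\|_F\le C\big(\epsilon+\sqrt{m_\epsilon(\mathcal L_0)/m}\,\big).$$

The latent norm is itself a spectral regularizer of size $O(N)$. Suppose that some spectral regularizer of polynomial size reaches accuracy $\epsilon>0$ with $m$ measurements. Then the latent norm reaches accuracy $O(\epsilon)$ on the same tensor with $m\epsilon^{-2}\operatorname{polylog}N$ measurements.

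In particular, recovering rank-one $n\times n\times n$ tensors from $n^{2-\delta}$ measurements requires size $M\ge\exp(cn^{\delta/6})$. Some dependence on $M$ is necessary. The atomic norm of a net of $e^{O(n)}$ rank-one tensors is a spectral regularizer, and it reaches constant accuracy with $O(n)$ measurements.

## 5 Applications to Low-Rank Models

Table 1 lists consequences of Theorem 4.1 for side length $n$ and $r\le n$. Each count is a lower bound for all MNNs and all balanced samples. Each is attained with Gaussian measurements.

**Table 1.** Optimal order of the number of measurements over all MNNs.

| Class of tensors | Optimal order | Attained by |
|---|---|---|
| Order 3, CP or Tucker rank $r$ | $rn^2$ | TNN |
| Order $d$, CP rank $r$ | $rn^{\lceil d/2\rceil}$ | square norm |
| Order $d$, Tucker rank $(r,\dots,r)$ | $r^{\lfloor d/2\rfloor}n^{\lceil d/2\rceil}$ | square norm |
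| Order 3, tubal rank 1 under an unknown orthogonal transform | $n^3$ | observing everything |

The upper bounds follow from (U1) and (U2). For the first two lower bounds, take $\mathcal L_0=\sum_{j\le r}e_j^{\otimes d}$. Its nontrivial unfoldings have stable rank $r$, so (3) applies. The case $d=3$, $r=n$ gives the last row. For the third row, take an $r\times\cdots\times r$ core of random signs. With positive probability, $\|L_S\|^2\le Cr^{\max(|S|,d-|S|)}$ for all $S$. Hence $\operatorname{sr}(L_S)\ge c\,r^{\min(|S|,d-|S|)}$, and (3) applies again.

TNN can be optimal even when no mode unfolding has low rank. Consider
$$\mathcal L_0=\sum_{j=2}^n(e_1\otimes e_j\otimes e_j+e_j\otimes e_1\otimes e_j).$$
Its three mode unfoldings have rank at least $n-1$, but its tubal rank is at most 2 in all bases. So TNN recovers it from $O(n^2)$ measurements, which matches $m_0\ge n^2$.

## 6 Conclusions and Future Work

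We proved sharp limits for the nuclear norm of an arbitrary matricization. For third-order tensors of low CP or Tucker rank, TNN is already optimal in this class, and its orientation dependence cannot be removed without a polynomial loss. A larger gain must come from elsewhere. Possible sources are structure tied to the coordinates, such as smoothness, transforms learned from the data, nonconvex penalties, and general semidefinite programs. Our lower bounds do not cover these.

Three questions remain. The power of $\log M$ in Theorem 4.4 is unlikely to be optimal. We do not know whether Theorem 4.3(a) holds with auxiliary variables. The trade-off between orientations is open for $d\ge4$.

# Appendix

Appendix A states four lemmas. Appendix B proves Theorems 3.1 and 3.2, and Appendix C proves the recovery theorems. Appendix D proves the lemmas.

## A Preliminaries

Let $g^1,\dots,g^h$ be independent standard Gaussian vectors. For $j=(j_1,\dots,j_h)$, put $g_j=\prod_kg^k_{j_k}$. Let $D=(D_j)$ be an array of matrices. For $S\subseteq\{1,\dots,h\}$, let $D_S$ be the block matrix with block rows $j_S$ and block columns $j_{S^c}$. Put $\nu(D)=\max_S\|D_S\|$.

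The first lemma is the noncommutative Khintchine inequality for Gaussian chaos, which goes back to Haagerup and Pisier [20]. We include a proof, using the truncation method of [20], [21].

**Lemma A.1.** (a) If the $D_j$ have at most $M$ columns, then for every integer $p\ge1$,
$$\Big(\mathbb E\big\|\sum_jg_jD_j\big\|^{2p}\Big)^{1/2p}\le M^{1/2p}(2\sqrt p)^h\,\nu(D).$$
(b) For every array $F$ of the same shape,
$$\langle F,D\rangle\le10^h\,\nu(D)\ \mathbb E\big\|\sum_jg_jF_j\big\|_*.$$

For a family $B=(B_i)$ and a tensor $\mathcal Y$, let $B\otimes\mathcal Y$ be the array $(\mathcal Y_aB_i)$ whose $k$-th index is the pair $(i_k,a_k)$. With $g^k=\Gamma_k$, its chaos is $\sum_i(\Gamma\cdot\mathcal Y)_iB_i$.

**Lemma A.2.** If $B$ is a contraction and $\|\mathcal Y\|^\circ_{\rm lat}\le1$, then $\nu(B\otimes\mathcal Y)\le\sqrt N$.

**Lemma A.3.** There are $t>0$ and $n_0$, depending only on $d$ and $\eta$, with the following property. Let $V_1,\dots,V_h$ be independent, with $h\le d$. Let each be either a standard Gaussian matrix or a Haar orthogonal matrix of size at least $n_0$. If $F(V_1,\dots,V_h)$ is a seminorm in each argument, then $\mathbb P(F<t\,\mathbb EF)\le\eta/4$.

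**Lemma A.4.** Let $\|\mathcal Y\|^\circ_{\rm lat}\le1$ and $y=U\cdot\mathcal Y$. Let $Z=Z(U)$ be a bounded random matrix with at most $M$ rows and columns. Put $p=\lceil\log M\rceil$, and let $q$ be the exponent conjugate to $2p$. For a standard Gaussian tensor $\mathcal G$ and any unitarily invariant norm $\|\cdot\|_u$,
$$\mathbb E\Big\|\sum_i\mathcal G_i\,\mathbb E[y_iZ]\Big\|_u\le Cp^{(d+3)/2}\big(\mathbb E\|Z\|_u^q\big)^{1/q}.$$

## B Proofs of Theorem 3.1 and Theorem 3.2

### B.1 Proof of Theorem 3.1

**(a)** By duality there is a splitting $A_i=A_i'+A_i''$ with
$$\|\Phi\|_\sharp=\operatorname{tr}\Big(\sum_iA_i'A_i'^\top\Big)^{1/2}+\operatorname{tr}\Big(\sum_iA_i''^\top A_i''\Big)^{1/2}.$$
Put $Z=\sum_i\mathcal X_iA_i'$. Then $\mathbb EZZ^\top\preceq\sigma^2\sum_iA_i'A_i'^\top$. The function $\operatorname{tr}(\cdot)^{1/2}$ is concave and monotone, so $\mathbb E\|Z\|_*\le\sigma\operatorname{tr}(\sum_iA_i'A_i'^\top)^{1/2}$. Treat $A''$ in the same way and add the two bounds.

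**(b)** Choose a contraction $B$ with $\langle A,B\rangle=\|\Phi\|_\sharp$. Choose $\mathcal Y$ with $\|\mathcal Y\|^\circ_{\rm lat}\le1$ and $\langle\mathcal L_0,\mathcal Y\rangle=\|\mathcal L_0\|_{\rm lat}$. The chaos of $A\otimes\mathcal L_0$ is $\Phi(\Gamma\cdot\mathcal L_0)$. Lemmas A.1(b) and A.2 give
$$\|\Phi\|_\sharp\|\mathcal L_0\|_{\rm lat}=\langle A\otimes\mathcal L_0,B\otimes\mathcal Y\rangle\le10^d\sqrt N\,\mathbb Ef(\Gamma\cdot\mathcal L_0).$$

For $U_k$ independent of $\Gamma_k$, the product $U_k\Gamma_k$ has the law of $\Gamma_k$. Also $\Gamma_k/\|\Gamma_k\|$ is a convex combination of orthogonal matrices. Convexity and Haar invariance therefore give
$$\mathbb Ef(\Gamma\cdot\mathcal L_0)\le\prod_k\mathbb E\|\Gamma_k\|\cdot\mathbb Ef(U\cdot\mathcal L_0)\le2^d\sqrt N\,\mathbb Ef(U\cdot\mathcal L_0).\qquad\square$$

### B.2 Proof of Theorem 3.2

The argument was suggested by the strong subadditivity of quantum entropy [22], but it uses only linear algebra.

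View a family $B=(B_{i_1i_2i_3})$ as an array with five indices: the matrix row $\mathsf r$, the matrix column $\mathsf c$, and the modes $1,2,3$. For a set $I$ of indices, let $\|B\|_I$ be the spectral norm of the unfolding with rows $I$. It is unchanged when $I$ is replaced by its complement. A contraction is an array with $\|B\|_{\mathsf r},\|B\|_{\mathsf c}\le1$. Put
$$\nu_k(B)=\max(\|B\|_{\mathsf r},\|B\|_{\mathsf c},\|B\|_{\mathsf rk},\|B\|_{\mathsf ck}),\qquad t_k=n^{(1-s_k)/2}.$$
Then $t_k\ge1$, and $t_kt_l\ge\sqrt n$ for $k\ne l$. We will show that every contraction splits as
$$B=B^1+B^2+B^3,\qquad\nu_k(B^k)\le Ct_k.\tag{5}$$

This implies the theorem. Take $B$ with $\langle A,B\rangle=\|\Phi\|_\sharp$. Some $k$ has $\langle A,B^k\rangle\ge\|\Phi\|_\sharp/3$. The matrix $\Phi(\mathcal X^{[k]})$ is a chaos with $h=2$, and its norm $\nu$ is exactly $\nu_k$. So Lemma A.1(b) gives $\|\Phi\|_\sharp/3\le100\,Ct_k\,\mathbb Ef(\mathcal X^{[k]})$.

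*Step 1: Three facts.* Write $\operatorname{tr}_J$ for the partial trace over the indices in $J$.

(i) Moving one mode from the rows to the columns changes $\|B\|_I$ by a factor of at most $\sqrt n$. Indeed, both norms lie between the largest norm of the $n$ blocks and $\sqrt n$ times that norm.

(ii) A projector acting only on indices in $I$, or only on indices outside $I$, does not increase $\|B\|_I$.

(iii) Let $I,J$ be disjoint sets of modes, and let an operator $T$ act on the indices $\mathsf rJ$. Then
$$\|TB\|_{\mathsf rI}\le\|\operatorname{tr}_JTT^\top\|^{1/2}\,\|B\|_{\mathsf rJI}.\tag{6}$$
To see this, let $T_j$ be the block row of $T$ in which the indices $J$ take the value $j$. Let $G$ be the Gram matrix of the rows of the $\mathsf rJI$ unfolding of $B$. The Gram matrix of the rows of the $\mathsf rI$ unfolding of $TB$ is $\sum_j(T_j\otimes\mathrm{Id})G(T_j\otimes\mathrm{Id})^\top$. Since $\sum_jT_jT_j^\top=\operatorname{tr}_JTT^\top$, (6) follows. The same bound holds with $\mathsf c$ in place of $\mathsf r$.

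*Step 2: Splitting in one mode.* Fix $\gamma\in(0,1)$, to be chosen later. Let $B\neq0$ be any array, and put
$$\alpha=\|B\|_{\mathsf r},\qquad\beta=\|B\|_{\mathsf c},\qquad\tau_k=t_k\sqrt{\alpha\beta}/\gamma.$$
Let $B'$ satisfy $\|B'\|_{\mathsf r}\le\alpha$ and $\|B'\|_{\mathsf c}\le\beta$. Let $P$ act on $\mathsf rk$ and project onto the left singular vectors of the $\mathsf rk$ unfolding of $B'$ with singular value above $\tau_k$. Define $Q$ on $\mathsf ck$ in the same way.

The Gram matrix of the $\mathsf rk$ unfolding dominates $\tau_k^2P$. Its partial trace over $k$ is the Gram matrix of the $\mathsf r$ unfolding. This and the same argument for $Q$ give
$$\|\operatorname{tr}_kP\|\le\alpha^2/\tau_k^2,\qquad\|\operatorname{tr}_kQ\|\le\beta^2/\tau_k^2.\tag{7}$$

The array $PB'$ can also be obtained by projecting onto right singular vectors, which acts on the complementary indices. So by (ii), passing from $B'$ to $PB'$ increases neither $\|\cdot\|_{\mathsf r}$ nor $\|\cdot\|_{\mathsf c}$. The same holds for $QB'$.

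Apply (6) with $J=\{k\}$ and $I$ the other two modes. Together with (7), it gives $\|PB'\|_{\mathsf ck}\le\alpha\beta/\tau_k\le\tau_k$. Likewise $\|QB'\|_{\mathsf rk}\le\tau_k$. By construction, $\|B'-PB'\|_{\mathsf rk}\le\tau_k$ and $\|B'-QB'\|_{\mathsf ck}\le\tau_k$. Therefore
$$B'=PB'+QB'+H,\qquad\nu_k(H)\le\max(2\tau_k,3\alpha,3\beta).\tag{8}$$
We call $H$ a *remainder of type $k$*.

*Step 3: One round.* Apply (8) to $B$ in mode 1. Apply it to the two projected arrays in mode 2, and then to the four projected arrays in mode 3. This writes $B$ as a sum of at most four remainders of each type and eight *children* $T_3T_2T_1B$. Each $T_k$ acts either on $\mathsf rk$ or on $\mathsf ck$.

In each child, two of the projectors act on the same side. Suppose that $T_k$ and $T_l$, with $k<l$, act on the side $\mathsf r$. If all three do, take $k=1$ and $l=2$. By (7),
$$\operatorname{tr}_{kl}(T_lT_kT_l)=\operatorname{tr}_l\big(T_l(\operatorname{tr}_kT_k)T_l\big)\preceq\frac{\alpha^4}{\tau_k^2\tau_l^2}\,\mathrm{Id}.$$
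By (i), $\|B\|_{\mathsf rkl}\le\sqrt n\,\beta$. So (6) gives
$$\|T_lT_kB\|_{\mathsf r}\le\frac{\alpha^2\sqrt n\,\beta}{\tau_k\tau_l}\le\gamma^2\alpha.$$

The third projector preserves this bound. If it acts on the side $\mathsf c$, it commutes with the other two and (ii) applies. Otherwise it is the spectral projector of $T_2T_1B$, and Step 2 applies. The case of two projectors on the side $\mathsf c$ is symmetric. Thus in each child neither $\alpha$ nor $\beta$ has increased, and their product has shrunk by a factor $\gamma^2$.

*Step 4: Iteration.* Start from a contraction, and repeat the round on every nonzero child with its own $\alpha$ and $\beta$. At depth $j$ there are at most $8^j$ arrays. Each has $\alpha,\beta\le1$ and $\alpha\beta\le\gamma^{2j}$. By (i), $\alpha$ and $\beta$ differ by a factor of at most $n^{3/2}$. With $\theta=\frac23(1-\max_ks_k)\in(0,1)$, we get for every $k$
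$$\max(\alpha,\beta)\le\min(1,n^{3/4}\gamma^j)\le(n^{3/4}\gamma^j)^\theta\le t_k\gamma^{\theta j}.$$
By (8), a remainder of type $k$ produced at depth $j$ has $\nu_k\le3t_k\gamma^{\theta j-1}$.

Choose $\gamma$ so that $8\gamma^\theta\le1/2$. Then the sum of the arrays at depth $j$ tends to zero. The remainders of type $k$ sum to an array $B^k$ with $\nu_k(B^k)\le24t_k/\gamma$. This proves (5). $\square$

## C Proofs of the Recovery Theorems

### C.1 Proof of Theorem 4.1

The tensor $\Pi\mathcal L$ is feasible for (2). Haar invariance gives $\mathbb E\mathcal L\mathcal L^\top=\|\mathcal L_0\|_F^2I/N$. So the second moment matrix of $\Pi\mathcal L$ is at most $m\|\mathcal L_0\|_F^2I/N^2$. The two parts of Theorem 3.1 give
$$\mathbb Ef(\Pi\mathcal L)\le\frac{\sqrt m\,\|\mathcal L_0\|_F\|\Phi\|_\sharp}{N}\le20^d\sqrt{m/m_0}\ \mathbb Ef(\mathcal L),$$
and they show that $\mathbb Ef(\mathcal L)>0$.

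By Lemma A.3, $f(\mathcal L)\ge t\,\mathbb Ef(\mathcal L)$ except with probability $\eta/4$. For small $c$, Markov's inequality gives $f(\Pi\mathcal L)<t\,\mathbb Ef(\mathcal L)$ except with probability $\eta/2$. Outside these two events, $f(\Pi\mathcal L)<f(\mathcal L)$. $\square$

### C.2 Proof of Theorem 4.2

**(a)** Take $k$ from Theorem 3.2. The second moment matrix of $\mathcal X^{[k]}$ is the identity. Hence
$$\mathbb Ef(\Pi\mathcal X^{[k]})\le\sqrt{m/n^3}\,\|\Phi\|_\sharp\le C\sqrt{m/n^{2+s_k}}\ \mathbb Ef(\mathcal X^{[k]}).$$
Conclude as in C.1.

**(b)** Put
$$p_2=\lceil n^{s/2}\rceil,\quad q_2=\lceil n^{1-s/2}\rceil,\quad p_3=\lceil n^{(1-s)/2}\rceil,\quad q_3=\lceil n^{(1+s)/2}\rceil.$$
After padding with zeros, split mode 2 as $p_2\times q_2$ and mode 3 as $p_3\times q_3$. Let $\Phi$ reshape the tensor into an $np_2p_3\times q_2q_3$ matrix. This map is an isometry, and both sides of the matrix are $O(n^{3/2})$.

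Up to permutations, each $\Phi(\mathcal X^{[k]})$ is the Kronecker product of the reshaped vector and the reshaped matrix. The three ranks are therefore at most $p_2p_3$, $p_2q_3$ and $p_3q_2$. These are $O(n^{1/2})$, $O(n^{1/2+s})$ and $O(n^{3/2-s})$. Apply (U1). $\square$

### C.3 Proof of Theorem 4.3

**(a)** *Step 1: The subdifferential is thin.* Let $\Phi(\mathcal L)=W_1\Sigma W_2^\top$ be a skinny SVD, and put
$$h(\mathcal X)=\|(I-W_1W_1^\top)\Phi(\mathcal X)(I-W_2W_2^\top)\|_*.$$
The subgradient formula for the matrix nuclear norm gives, for all $\mathcal X$ and all $\mathcal Y,\mathcal Y_0\in\partial f(\mathcal L)$,
$$f(\mathcal L+\mathcal X)\ge f(\mathcal L)+\langle W_1W_2^\top,\Phi(\mathcal X)\rangle+h(\mathcal X),\qquad\langle\mathcal Y-\mathcal Y_0,\mathcal X\rangle\le2h(\mathcal X).\tag{9}$$

Let $\mu_r=\mathbb Ef(\mathcal L)>0$. A sum of $r+1$ terms equals $1/r$ times the total of its $r+1$ subsums with $r$ terms. So $\mu_{r+1}\le(1+1/r)\mu_r$. Now take $\mathcal X$ in (9) to be a fresh Gaussian outer product. The linear term has mean zero, so $\mathbb Eh(\mathcal X)\le\mu_r/r$.

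Given $\mathcal L$, the function $h$ is zero or an MNN. The tensor $\mathcal X$ has the law of $\Gamma\cdot e_1^{\otimes d}$, and $\|e_1^{\otimes d}\|_{\rm lat}^2=n^{\lceil d/2\rceil}$ by (3). The tensor $\mathcal M=\operatorname{sgn}(\mathcal E)$ has second moment matrix $\rho I$. Put $K=n^{\lfloor d/2\rfloor}$. Theorem 3.1, applied to $h$, yields
$$\mathbb Eh(\mathcal M)\le10^d\sqrt{\rho K}\ \mathbb Eh(\mathcal X)\le10^d\sqrt{\rho K}\,\mu_r/r.$$

*Step 2: No dual certificate exists.* Let $\mathcal Y_0$ be an element of $\partial f(\mathcal L)$ with the least $\ell_\infty$-norm, chosen as a function of $\mathcal L$ alone. For a suitable $C_1=C_1(d,\eta)$, the following all hold with probability at least $1-\eta$:
$$f(\mathcal L)\ge t\mu_r,\qquad\|\mathcal L\|_1\le C_1N\sqrt r,\qquad h(\mathcal M)\le C_1\sqrt{\rho K}\,\mu_r/r,$$
$$\|\mathcal M\|_1\ge\rho N/2,\qquad\langle\mathcal Y_0,\mathcal M\rangle\le\|\mathcal Y_0\|_\infty\,\rho N/4.$$
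The first bound is Lemma A.3 for the $d$ factor matrices. The next two follow from Markov's inequality. The last two follow from Chebyshev's inequality and $\rho N\ge C$.

Suppose that $(\mathcal L,\mathcal E)$ is optimal for some $\lambda$. Then there is $\mathcal Y\in\partial f(\mathcal L)\cap\lambda\,\partial\|\mathcal E\|_1$. In particular, $\|\mathcal Y_0\|_\infty\le\|\mathcal Y\|_\infty\le\lambda$. By (9),
$$\lambda\rho N/2\le\langle\mathcal Y,\mathcal M\rangle\le\lambda\rho N/4+2h(\mathcal M).$$
So $\lambda\le8h(\mathcal M)/(\rho N)$. It follows that
$$t\mu_r\le f(\mathcal L)=\langle\mathcal Y,\mathcal L\rangle\le\lambda\|\mathcal L\|_1\le8C_1^2\sqrt{K/(\rho r)}\ \mu_r.$$
This is impossible when $\rho r\ge CK$ and $C$ is large.

**(b)** For $n\times n\times n$ tensors, Theorem 4.1 of [6] reads as follows. Let $\mathcal L=\mathcal U*\mathcal S*\mathcal V^*$ be a skinny t-SVD of tubal rank $r$. Suppose that every horizontal slice of $\mathcal U$ and $\mathcal V$ has squared Frobenius norm at most $\mu r/n^2$, and that $\|\mathcal U*\mathcal V^*\|_\infty^2\le\mu r/n^4$. Suppose also that $r\le cn^2/(\mu\log^2n)$, and that $\mathcal E$ has fixed signs on a uniformly random support of size at most $cn^3$. Then TNN with $\lambda=1/n$ recovers the pair with probability $1-o(1)$.

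Our corruption model has this form after conditioning on a tensor of signs and on the size of the support. It remains to verify incoherence with $\mu=Cn\log^3n$.

Write the first two factor matrices as $Q_1R_1$ and $Q_2R_2$. Here $Q_1,Q_2$ are independent Haar $n\times r$ frames, independent of $R_1$, $R_2$ and the third factor. The $k$-th Fourier slice of $\mathcal L$ is $Q_1R_1D_kR_2^\top Q_2^\top$, where the diagonal matrix $D_k$ holds the Fourier coefficients of the third factor. Almost surely it has rank $r$. The horizontal slices of $\mathcal U$ and $\mathcal V$ therefore have the same norms as the rows of $Q_1$ and $Q_2$. Their squares are at most $Cr\log n/n$ with high probability.

Let $O_k$ be the unitary polar factor of $R_1D_kR_2^\top$. The $l$-th frontal slice of $\mathcal U*\mathcal V^*$ is $Q_1H_lQ_2^\top$, where
$$H_l=\frac1n\sum_ke^{2\pi\mathrm ikl/n}O_k.$$
The law of $(O_k)$ is invariant under independent sign changes of the conjugate pairs. Concentration for Rademacher sums gives $\max_l\|H_l\|_F^2\le Cr\log n/n$ with high probability.

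The rows of $Q_1$ and $Q_2$ are sub-Gaussian at scale $n^{-1/2}$ and independent of $(H_l)$. So with high probability, all entries of $Q_1H_lQ_2^\top$ are at most $C\|H_l\|_F\log n/n$ in absolute value. Hence $\|\mathcal U*\mathcal V^*\|_\infty^2\le Cr\log^3n/n^3$, as required. $\square$

### C.4 Proof of Theorem 4.4

**(a)** We show that a sublevel set of $f$ which often comes close to $\mathcal L$ must be wide. We then find a feasible point of small norm inside it. Passing to a linear part in Step 1 and the net argument in Step 3 are standard devices of Banach space geometry [23].

*Step 1: Linearization.* Let
$$\phi(U)=\min\{f(\mathcal X):\|\mathcal X-U\cdot\mathcal L_0\|_F\le\epsilon\}.$$
Choose $\tau\ge0$ with $\mathbb P(\phi<\tau)\le\eta/2\le\mathbb P(\phi\le\tau)$, and put
$$\mathcal K=\{\mathcal X:f(\mathcal X)\le\tau,\ \|\mathcal X\|_F\le2\}.$$
On the event $\phi\le\tau$, let $\mathcal X(U)$ attain $\phi(U)$. Otherwise let $\mathcal X(U)=0$. Let $w(U)$ be an optimal auxiliary vector orthogonal to $\bigcap_j\ker\Psi_j$. These choices are bounded and can be made measurably. The matrices $Z_j=\Phi_j(\mathcal X(U))+\Psi_j(w(U))$ satisfy $\sum_j\|Z_j\|_{(j)}\le\tau$.

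By separation, there is a tensor $\mathcal Y$ with $\|\mathcal Y\|^\circ_{\rm lat}\le1$ such that $\langle\mathcal Y,\mathcal X\rangle\ge\sqrt{m_\epsilon}$ whenever $\|\mathcal X-\mathcal L_0\|_F\le\epsilon$. Put $y=U\cdot\mathcal Y$ and $T=\mathbb E[\mathcal X(U)y^\top]$. The coordinates of $y$ are orthogonal in $L^2$, with $\mathbb Ey_i^2=\|\mathcal Y\|_F^2/N\le1$. The choice of $\mathcal Y$ and Bessel's inequality give
$$\operatorname{tr}T\ge\eta\sqrt{m_\epsilon}/2,\qquad\|T\|_F\le2.$$

Bound $f(T\mathcal G)$ by using the auxiliary vector $\mathbb E[w(U)y^\top]\mathcal G$. Lemma A.4 and Hölder's inequality give
$$\mathbb Ef(T\mathcal G)\le Cp^{(d+3)/2}\sum_j\big(\mathbb E\|Z_j\|_{(j)}^q\big)^{1/q}\le Cp^{(d+3)/2}J^{1/2p}\tau\le\kappa\tau,$$
where $\kappa=C'(\log M)^{(d+3)/2}\ge1$.

*Step 2: The set $\mathcal K$ is wide.* The variable $\langle\mathcal G,T\mathcal G\rangle$ has mean $\operatorname{tr}T$ and variance at most 8. By the inequalities of Markov and Chebyshev, with probability at least $1/4$,
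$$f(T\mathcal G)\le4\kappa\tau,\qquad\|T\mathcal G\|_F\le4,\qquad\langle\mathcal G,T\mathcal G\rangle\ge\operatorname{tr}T-6.$$
On this event, $T\mathcal G/(4\kappa)\in\mathcal K$. Since $0\in\mathcal K$,
$$\omega:=\mathbb E\max_{\mathcal X\in\mathcal K}\langle\mathcal G,\mathcal X\rangle\ge\frac{\eta\sqrt{m_\epsilon}/2-6}{16\kappa}.$$
By taking $c$ small, we can make $\omega^2/m$ larger than any prescribed constant.

*Step 3: A small feasible point.* The function $\psi(v)=\max_{\mathcal X\in\mathcal K}\langle v,\Theta\mathcal X\rangle$ is a seminorm on $\mathbb R^m$. For each unit vector $v$, Gaussian concentration gives
$$\mathbb P\big(|\psi(v)-\omega|>\omega/4\big)\le2e^{-\omega^2/128}.$$
Take a union bound over a $1/4$-net of at most $9^m$ points. Except with probability $\eta/4$, we obtain $\psi\le5\omega/3$ on the sphere, and then $\psi\ge3\omega/4-5\omega/12=\omega/3$. So $\Theta\mathcal K$ contains the ball of radius $\omega/3$.

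Since $\mathbb E\|\Theta\mathcal L\|_2^2=m$, we have $\|\Theta\mathcal L\|_2\le\omega/24$ except with probability $\eta/4$. Outside these events, (2) has a feasible point $\mathcal X_0\in\mathcal K/8$. Its distance from $\mathcal L$ is at least $3/4$.

Suppose that all minimizers lie within $\epsilon$ of $\mathcal L$. Then $\mathcal X_0$ is not a minimizer, so $\phi(U)<f(\mathcal X_0)\le\tau$. This event has probability at most $\eta/2$.

**(b)** Write $\mathcal L=\mathcal L'+\mathcal L''$, with $\|\mathcal L'\|_{\rm lat}=\sqrt{m_\epsilon}$ and $\|\mathcal L''\|_F\le\epsilon$. The tensor $\tilde{\mathcal L}=\mathcal L'+\Pi\mathcal L''$ is feasible and lies within $\epsilon$ of $\mathcal L$. With probability at least $1-Ce^{-cm}$,
$$\|\Pi\mathcal L''\|_{\rm lat}\le\sqrt N\,\|\Pi\mathcal L''\|_F\le2\epsilon\sqrt m.$$

Gordon's theorem [24] gives the following for any norm, with probability at least $1-Ce^{-cm}$. Every $\mathcal H\in\ker\Theta$ has Frobenius norm at most $C/\sqrt m$ times the product of its norm and the mean dual norm of $\mathcal G$. Here $\mathbb E\|\mathcal G\|^\circ_{\rm lat}\le2^{d+1}$. Apply this to $\mathcal H=\hat{\mathcal L}-\tilde{\mathcal L}$, whose latent norm is at most $2\sqrt{m_\epsilon}+4\epsilon\sqrt m$. $\square$

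## D Proofs of Some Lemmas

### D.1 Proof of Lemma A.1

Let $Z=\sum_jg_jD_j$. Let $v$ be a vector-valued polynomial of degree at most $s$ in each $g^k$. We claim that
$$\|Zv\|_{L^2}\le(2\sqrt{s+1})^h\,\nu(D)\,\|v\|_{L^2}.\tag{10}$$

Multiplication by a Gaussian coordinate equals $\partial+\partial^*$, where $\partial^*$ is the Gaussian adjoint of the partial derivative. Operators that belong to different $g^k$ commute. Expanding the product gives
$$Zv=\sum_S\nabla_S^*\,D_S\,\nabla_{S^c}v,$$
where $\nabla_S$ takes one gradient in each $g^k$ with $k\in S$. In one group of variables, $\nabla^*\nabla$ multiplies a Hermite polynomial by its degree. So on polynomials of degree at most $s$, we have $\|\nabla\|\le\sqrt s$ and $\|\nabla^*\|\le\sqrt{s+1}$. Summing the $2^h$ terms proves (10). The same bound holds for $Z^\top$.

**(a)** Apply $Z,Z^\top,Z,\dots$ to a constant basis vector $e$, for $p$ steps in total. By (10),
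$$\mathbb E\,e^\top(Z^\top Z)^pe\le\big((2\sqrt p)^h\nu(D)\big)^{2p}.$$
Sum over the at most $M$ basis vectors.

**(b)** Let $D$ maximize $\langle F,D\rangle$ subject to $\nu(D)\le1$. Put $\tau=10^h/2$. Let $R$ be obtained from $Z$ by soft thresholding its singular values at $\tau$. Then $\|Z-R\|\le\tau$. Since $(x-\tau)_+\le x^2/(4\tau)$, we also have $R^\top R\preceq(Z^\top Z)^2/(4\tau)^2$.

Put $\hat R_j=\mathbb E[g_jR]$. For unit block vectors $\xi$ and $\zeta$,
$$\xi^\top\hat R_S\,\zeta=\mathbb E\big[\xi(g)^\top R\,\zeta(g)\big].$$
Here $\xi(g)$ and $\zeta(g)$ are the multilinear polynomials with these coefficients in the groups $S$ and $S^c$. Both have $L^2$-norm one. Two applications of (10) give
$$\xi^\top\hat R_S\,\zeta\le\frac{\|Z^\top Z\,\zeta(g)\|_{L^2}}{4\tau}\le\frac{(4\sqrt6)^h}{4\tau}\le\frac12.$$
So $\nu(\hat R)\le1/2$. By the maximality of $D$,
$$\langle F,D\rangle=\mathbb E\Big\langle\sum_jg_jF_j,\,Z-R\Big\rangle+\langle F,\hat R\rangle\le\tau\,\mathbb E\Big\|\sum_jg_jF_j\Big\|_*+\tfrac12\langle F,D\rangle.$$
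Rearranging proves (b). $\square$

### D.2 Proof of Lemma A.2

Since $B$ is a contraction, every block row and every block column of $B_S$ has norm at most one. Using whichever family is smaller, we get $\|B_S\|\le\sqrt{a_S}$. Up to permutations, $(B\otimes\mathcal Y)_S$ is the Kronecker product of $B_S$ and $Y_S$. Its norm is at most $\sqrt{a_S}\sqrt{b_S}=\sqrt N$. $\square$

### D.3 Proof of Lemma A.3

The conditional mean $\mathbb E[F\mid V_1,\dots,V_k]$ is a seminorm in $V_k$. By a union bound over $k$, it suffices to treat a single matrix $V$ with an arbitrarily small failure probability.

In the Haar case, rescale $V$ by $\sqrt n$. Let $\mu=\mathbb EF$, which we may assume is positive. Let $b$ be the Lipschitz constant of $F$ in the Frobenius norm. Fix a small $\delta>0$.

*Case $b\le\delta\mu$.* In the Gaussian case, the variance of $F$ is at most $b^2$. In the Haar case, it is at most $Cb^2$ on each component of $O(n)$ [26, Ch. 5]. A uniformly random reflection exchanges the two components and has mean $(1-2/n)I$. By Jensen's inequality, each component mean is at least $1-2/n$ times the other. So both are at least $\mu/2$ for $n\ge3$. Chebyshev's inequality gives $\mathbb P(F<\mu/4)\le C\delta^2$.

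*Case $b>\delta\mu$.* There is a matrix $H$ with $\|H\|_F=b$ and $F(V)\ge|\langle H,V\rangle|$ for all $V$. In the Gaussian case, $\langle H,V\rangle/b$ is standard normal. In the Haar case, it is within total variation distance $2\sqrt3/(n-1)$ of a standard normal [25]. Hence
$$\mathbb P(F<t\mu)\le t/\delta+2\sqrt3/(n-1),$$
without the last term in the Gaussian case.

Choose first $\delta$, and then $t\le1/4$ and $n_0$. $\square$

### D.4 Proof of Lemma A.4

Write $\hat Z_i=\mathbb E[y_iZ]$ and $\mathsf T(Z)=\sum_i\mathcal G_i\hat Z_i$.

*Step 1: Contractions.* In the polar decomposition $\Gamma_k=U_kH_k$, the two factors are independent and $\mathbb EH_k=c_kI$. The inequality $\|\Gamma_k\|_F^2\le\|\Gamma_k\|_*\|\Gamma_k\|$ gives
$$c_k=\frac{\mathbb E\|\Gamma_k\|_*}{n_k}\ge\frac{(\mathbb E\|\Gamma_k\|_F)^2}{n_k\,\mathbb E\|\Gamma_k\|}\ge\frac{\sqrt{n_k}}4.$$
Also $y=\mathbb E[\Gamma\cdot\mathcal Y\mid U]/\prod_kc_k$. Let $B$ be a contraction whose matrices have at most $M$ columns. Jensen's inequality and Lemmas A.1(a) and A.2 give
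$$\Big(\mathbb E\big\|\sum_iy_iB_i\big\|^{2p}\Big)^{1/2p}\le\kappa_0:=2\cdot8^dp^{d/2}.\tag{11}$$

*Step 2: The nuclear norm.* We have $\sum_i\langle\hat Z_i,B_i\rangle=\mathbb E\langle Z,\sum_iy_iB_i\rangle$. Theorem 3.1(a), Hölder's inequality and (11) give
$$\mathbb E\|\mathsf T(Z)\|_*\le\kappa_0\big(\mathbb E\|Z\|_*^q\big)^{1/q}.$$

*Step 3: The spectral norm.* Column vectors $w_i$ with $\sum_i\|w_i\|_2^2=1$ form a contraction. So for every unit vector $v$,
$$\sum_iw_i^\top\hat Z_iv=\mathbb E\Big\langle\sum_iy_iw_i,Zv\Big\rangle\le\kappa_0\big(\mathbb E\|Z\|^q\big)^{1/q}.$$
This bounds $\|\sum_i\hat Z_i^\top\hat Z_i\|^{1/2}$. Transposing gives the same bound for $\|\sum_i\hat Z_i\hat Z_i^\top\|^{1/2}$. Lemma A.1(a) with $h=1$ yields
$$\mathbb E\|\mathsf T(Z)\|\le4\sqrt p\,\kappa_0\big(\mathbb E\|Z\|^q\big)^{1/q}.$$

*Step 4: General norms.* Let $\varphi(k)$ be the $\|\cdot\|_u$-norm of a partial isometry of rank $k$. By Ky Fan dominance, every matrix $X$ satisfies
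$$\|X\|_u\le\varphi(k)\big(\|X\|+\|X\|_*/k\big).\tag{12}$$
Split $Z=\sum_sZ^{(s)}$, where $Z^{(s)}$ keeps the singular values with indices in $[2^s,2^{s+1})$. There are $O(p)$ parts, and
$$\|Z^{(s)}\|\le\|Z\|_u/\varphi(2^s),\qquad\|Z^{(s)}\|_*\le2^s\|Z\|_u/\varphi(2^s).$$
Apply (12) to $\mathsf T(Z^{(s)})$ with $k=2^s$, and use Steps 2 and 3. Each part contributes at most $5\sqrt p\,\kappa_0(\mathbb E\|Z\|_u^q)^{1/q}$. Summing over $s$ completes the proof. $\square$
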